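# A Short Proof of the Suboptimality Theorem for Distributed Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a theorem of Jiao, Trentelman and Camlibel on identical stabilizable linear agents coupled through a connected undirected graph. For a suitable coupling gain, the theorem turns a solution of one Riccati inequality into a diffusive control law that achieves consensus, with an explicit bound on a global quadratic cost. We prove it by completing a square in the graph Laplacian. The argument does not decompose the network into modes and does not use the algebraic Riccati equation. It covers both design methods of the original paper at once, together with their versions based on eigenvalue bounds. It also applies to time-varying balanced digraphs that satisfy two matrix inequalities uniformly in time.

**Index Terms.** Consensus, distributed control, guaranteed cost, linear quadratic control, Riccati inequality.

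## I. Introduction

We consider a network of identical linear agents that exchange relative state information over a connected undirected graph. A quadratic cost measures their disagreement and their control effort, and the task is to reach consensus at a cost below a prescribed level. For stabilizable agents, Jiao, Trentelman and Camlibel [1, Theorem 10] gave a sufficient condition in terms of a Riccati inequality of the size of one agent. Their Theorem 12 treats a second range of coupling gains, and their Theorem 14 replaces the extreme nonzero Laplacian eigenvalues by bounds. (Numbering refers to the March 2018 preprint.)

The proof in [1] has several layers. The cost of a stable system is first characterized as an infimum over solutions of a Lyapunov inequality (Lemma 2 and Theorem 3). The network is then split into $N-1$ modes, a cited criterion relates consensus to their stability (Lemma 8), and the cost budget is divided among them (Lemma 9). Finally, a Riccati inequality is checked for each mode and the initial condition is transformed back. Solvability is obtained from the algebraic Riccati equation (Remark 11). Recent work in discrete time also evaluates the cost mode by mode [2].

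The closest alternative argument known to us is that of Xi, Fan, Liu and Zheng [3, Theorems 2 and 3]. They bound the cost by integrating the derivative of the same Lyapunov function that we use below. They too work in modal coordinates, and they estimate the terms linear and quadratic in the eigenvalues separately. This leads to a different Riccati condition. For $R$ a multiple of the identity, and in the notation below, it restricts the coupling gain to $c<2\lambda_2/\lambda_N^2$, whereas [1] allows every $0<c<2/\lambda_N$.

The ingredients of our proof are classical. Bounding a cost by a Lyapunov function is the guaranteed cost method of Chang and Peng [4]. Quadratic functions of the deviation from the average are standard in consensus theory [5], [6]. The number $\rho$ below is the convergence factor of constant-weight averaging, as in Xiao and Boyd [7], and a factor of the form $1-\rho^2$ occurs in the discrete-time consensus design of You and Xie [8]. Our solvability argument is one step of Kleinman's iteration [9]. The contributions lie in how these are combined:

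1. We derive Theorems 10, 12 and 14 of [1], at full strength, from one dissipation inequality in the original coordinates, with no case distinction on the coupling gain.
2. We show that the same computation covers time-varying balanced digraphs, provided the two Laplacian inequalities it uses hold uniformly in time.

Section II fixes the notation and states the problem. Section III treats the Riccati inequality for one agent, and Section IV proves the main theorem. Section V gives an example and Section VI concludes.

## II. Notation and Problem Formulation

### A. Notation

Inequalities between symmetric matrices refer to the semi-definite order. The Kronecker product of positive semi-definite matrices is positive semi-definite. Hence $X\le Y$ and $Z\ge0$ imply $X\otimes Z\le Y\otimes Z$ and $Z\otimes X\le Z\otimes Y$.

Let $L$ be the Laplacian of a connected undirected graph on $N\ge2$ nodes, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Its kernel is spanned by the all-ones vector $\mathbf 1$. The orthogonal projection onto $\mathbf 1^\perp$ is
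$$
\Pi=I_N-\tfrac1N\mathbf 1\mathbf 1^\top ,
$$
and it satisfies $\Pi^2=\Pi$ and $\Pi L=L\Pi=L$.

### B. Problem Formulation

The agents obey $\dot x_i=Ax_i+Bu_i$ for $i=1,\dots,N$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. We assume throughout that $(A,B)$ is stabilizable, meaning that $A+BF$ is Hurwitz for some $F$. Weights $Q\ge0$ and $R>0$ are given.

Stack the states and inputs into vectors $x$ and $u$. The control law $u=(L\otimes K)x$ gives the closed loop
$$
\dot x=(I_N\otimes A+L\otimes BK)x,\qquad x(0)=x_0, \tag{1}
$$
and the cost
$$
J(K)=\int_0^\infty \ell\,dt,\qquad \ell=x^\top\big(L\otimes Q+L^2\otimes K^\top RK\big)x\ \ge 0. \tag{2}
$$
The network *reaches consensus* if $x_i(t)-x_j(t)\to0$ as $t\to\infty$, for all $i,j$ and every initial state.

**Problem 1.** Given $x_0$ and $\gamma>0$, find $K$ such that (1) reaches consensus and $J(K)<\gamma$.

## III. The Riccati Inequality for a Single Agent

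For constants $\alpha,b>0$ and a symmetric matrix $P$, put
$$
M(P)=A^\top P+PA-\alpha PBR^{-1}B^\top P+bQ. \tag{3}
$$

**Lemma 1.** *The inequality $M(P)<0$ has a solution $P\ge0$, and every such solution is positive definite.*

*Proof.* Choose $F$ such that $A_F=A+BF$ is Hurwitz, and set
$$
W=I_n+bQ+\alpha^{-1}F^\top RF,\qquad P=\int_0^\infty e^{A_F^\top t}We^{A_Ft}\,dt\ \ge 0 .
$$
Integrating the derivative of the integrand gives $A_F^\top P+PA_F=-W$. Substituting this into (3) yields
$$
M(P)=-I_n-\alpha^{-1}\big(F+\alpha R^{-1}B^\top P\big)^\top R\,\big(F+\alpha R^{-1}B^\top P\big)<0 .
$$
If $P\ge0$ is any solution and $Pv=0$, then $v^\top M(P)v=b\,v^\top Qv\ge0$, which forces $v=0$. ∎

## IV. Suboptimal Control of the Network

### A. The main theorem

**Theorem 2.** *Consider the network (1) with cost (2), where the graph is connected and undirected, $(A,B)$ is stabilizable, $Q\ge0$ and $R>0$. Let $0<a\le\lambda_2$, $b\ge\lambda_N$ and $0<c<2/b$, and put*
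$$
\rho=\max\{|1-ca|,\,|1-cb|\}.
$$
*Then there exists $P\ge0$ satisfying*
$$
A^\top P+PA-(1-\rho^2)PBR^{-1}B^\top P+bQ<0. \tag{4}
$$
*For every such $P$, the gain $K=-cR^{-1}B^\top P$ achieves consensus, and for every $x_0$,*
$$
J(K)\le x_0^\top(\Pi\otimes P)x_0. \tag{5}
$$
*In particular, $J(K)<\gamma$ whenever $x_0^\top(\Pi\otimes P)x_0<\gamma$.*

*Proof.* Since $0<ca\le cb<2$, we have $\rho<1$. By Lemma 1 with $\alpha=1-\rho^2$, solutions $P\ge0$ of (4) exist and are positive definite. Fix one, and choose $\epsilon>0$ with $M(P)\le-\epsilon P$.

The graph enters through the two inequalities
$$
L\le b\,\Pi,\qquad (\Pi-cL)^2\le\rho^2\,\Pi. \tag{6}
$$
These hold because all four matrices annihilate $\mathbf 1$, while on $\mathbf 1^\perp$ the matrix $\Pi$ is the identity and $L$ is symmetric with spectrum in $[a,b]$.

Let $S=PBR^{-1}B^\top P\ge0$, so that $PBK=-cS$ and $K^\top RK=c^2S$. Writing $\bar x=\frac1N\sum_ix_i$, define
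$$
V=x^\top(\Pi\otimes P)x=\sum_{i=1}^N(x_i-\bar x)^\top P(x_i-\bar x).
$$
Differentiate along (1), complete the square by $c^2L^2-2cL=(\Pi-cL)^2-\Pi$, and apply (6):
$$
\begin{aligned}
\dot V+\ell
&=x^\top\big[\Pi\otimes(A^\top P+PA)+(c^2L^2-2cL)\otimes S+L\otimes Q\big]x\\
&=x^\top\big[\Pi\otimes(A^\top P+PA-S)+(\Pi-cL)^2\otimes S+L\otimes Q\big]x\\
&\le x^\top\big[\Pi\otimes M(P)\big]x\ \le\ -\epsilon V .
\end{aligned}\tag{7}
$$
Since $\ell\ge0$, this gives $V(t)\le e^{-\epsilon t}V(0)$. As $P>0$, every $x_i-\bar x$ tends to zero, which is consensus. Since $V\ge0$, integrating (7) gives $\int_0^T\ell\,dt\le V(0)$ for every $T$, which is (5). ∎

**Remark 3 (the statements of [1]).** The identity
$$
(1-cb)^2-(1-ca)^2=c(b-a)\big(c(a+b)-2\big)
$$
shows that the coefficient of $PBR^{-1}B^\top P$ in (4) is
$$
\rho^2-1=
\begin{cases}
c^2b^2-2cb, & \dfrac{2}{a+b}\le c<\dfrac2b,\\[3mm]
c^2a^2-2ca, & 0<c<\dfrac{2}{a+b}.
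\end{cases}
$$
For $a=\lambda_2$ and $b=\lambda_N$, the first case is exactly Theorem 10 of [1] and the second is Theorem 12. For general $a$ and $b$, the two cases are the two parts of Theorem 14.

The journal version of [1] asks for the cost bound on a ball $\|x_0\|\le r$. Since $\Pi\le I_N$, (5) gives $J(K)<\gamma$ on that ball whenever $P<(\gamma/r^2)I_n$.

**Remark 4 (the meaning of the square).** Let $w=-(\Pi\otimes R^{-1}B^\top P)x$ be the feedback the agents could use if each knew the average state. The term $x^\top\big[(\Pi-cL)^2\otimes S\big]x$ in (7) equals $(u-w)^\top(I_N\otimes R)(u-w)$. By (6), the distributed input therefore approximates $w$ with relative error at most $\rho$, and the factor $1-\rho^2$ in (4) pays for this error. This is the mechanism behind the gain margins of linear quadratic regulators [10]. The value $c=2/(a+b)$ that separates the two design methods is the minimizer of $\rho$.

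### B. Directed and time-varying graphs

The eigenvalues of $L$ were needed only to check (6), so the proof applies to networks that have no fixed orthonormal basis of modes. Call a real matrix $L$ a *balanced Laplacian* if its off-diagonal entries are nonpositive and $L\mathbf 1=L^\top\mathbf 1=0$. Its symmetric part $L_s=\frac12(L+L^\top)$ is then the Laplacian of a weighted undirected graph, so $L_s\ge0$.

**Corollary 5.** *Let $A,B,Q,R$ be as in Theorem 2, and let $L(t)$ be a piecewise continuous family of balanced Laplacians. Suppose there are constants $b,c>0$ and $0\le\rho<1$ such that, for all $t\ge0$,*
$$
L_s(t)\le b\,\Pi,\qquad (\Pi-cL(t))^\top(\Pi-cL(t))\le\rho^2\,\Pi. \tag{8}
$$
*Then (4) has a solution $P\ge0$. For every such $P$, the control law $u=(L(t)\otimes K)x$ with $K=-cR^{-1}B^\top P$ achieves consensus, and*
$$
\int_0^\infty \big[x^\top(L_s(t)\otimes Q)x+u^\top(I_N\otimes R)u\big]\,dt\le x_0^\top(\Pi\otimes P)x_0 .
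$$

*Proof.* Apply Lemma 1 and define $\epsilon$, $S$ and $V$ as before. Let $\ell\ge0$ be the new integrand. We still have $\Pi L=L\Pi=L$. The first line of (7) therefore holds with $L\otimes Q$ replaced by $L_s\otimes Q$, and with $c^2L^2-2cL$ replaced by
$$
c^2L^\top L-c(L+L^\top)=(\Pi-cL)^\top(\Pi-cL)-\Pi .
$$
By (8), $\dot V+\ell\le-\epsilon V$ wherever $L(t)$ is continuous. Since $V$ is continuous and piecewise continuously differentiable, both conclusions follow as in Theorem 2. ∎

## V. Illustrative Example

Take four oscillators on an undirected cycle, with
$$
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I_2,\qquad R=1 .
$$
The Laplacian eigenvalues are $0,2,2,4$. Choosing $a=2$, $b=4$ and $c=1/3$ gives $\rho=1/3$. For
$$
P=\begin{pmatrix}7&3/2\\3/2&3\end{pmatrix},
$$
the left-hand side of (4) is
$$
\begin{pmatrix}-3&4\\4&3\end{pmatrix}-\begin{pmatrix}2&4\\4&8\end{pmatrix}+4I_2=-I_2 .
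$$
By Theorem 2, the gain $K=\begin{pmatrix}-1/2&-1\end{pmatrix}$ achieves consensus. If two agents start at $\pm(1,0)^\top$ and the other two at the origin, then (5) gives $J(K)\le14$. This solves Problem 1 for every $\gamma>14$.

## VI. Conclusion

For identical stabilizable agents on a connected undirected graph, the three design theorems of [1] follow from the single computation (7) and an explicit solution of the Riccati inequality. The graph matters only through the two inequalities (6). The conclusions therefore persist for time-varying balanced digraphs that satisfy their counterparts (8).

## References

[1] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "A suboptimality approach to distributed linear quadratic optimal control," arXiv:1803.02682, March 2018. Journal version: *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 1218–1225, 2020.

[2] S. Nishida and K. Okano, "Distributed event-triggered consensus control of discrete-time linear multi-agent systems under LQ performance constraints," arXiv:2603.25161, 2026.

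[3] J. Xi, Z. Fan, H. Liu, and T. Zheng, "Guaranteed-cost consensus for multiagent networks with Lipschitz nonlinear dynamics and switching topologies," arXiv:1802.07916, 2018.

[4] S. S. L. Chang and T. K. C. Peng, "Adaptive guaranteed cost control of systems with uncertain parameters," *IEEE Trans. Autom. Control*, vol. 17, no. 4, pp. 474–483, 1972.

[5] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

[6] Z. Li, W. Ren, X. Liu, and M. Fu, "Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols," *IEEE Trans. Autom. Control*, vol. 58, no. 7, pp. 1786–1791, 2013.

[7] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, no. 1, pp. 65–78, 2004.

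[8] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, no. 10, pp. 2262–2275, 2011.

[9] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, no. 1, pp. 114–115, 1968.

[10] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Autom. Control*, vol. 22, no. 2, pp. 173–179, 1977.
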